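\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\inter}{\mathrm{int}\,}

\begin{document}

\title{Exponential and Gaussian sections of log-concave functions with soft tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a Dvoretzky-type theorem in which the part of the Euclidean ball is played by the function
\begin{equation*}
\Lambda_k(x)=\exp\left(-x_1-\pi\sum_{i=2}^k x_i^2\right).
\end{equation*}
Let $f$ be a continuous log-concave density on $\R^n$ with soft tails, meaning that the gap between its level sets at heights $e^{-t}$ and $e^{-t-1}$ does not decay exponentially in $t$. This holds whenever $f(x)\geq\exp(-e^{o(|x|)})$. Let $k\geq 2$, $R\geq 1$, $0<\varepsilon\leq 1$ and $n\geq(CkR^2/\varepsilon)^{k+3}$. Then, arbitrarily far into its tails, $f$ has $k$-dimensional affine sections that agree in suitable coordinates with a multiple of $\Lambda_k$, up to a factor $e^{\pm\varepsilon}$, on the ball of radius $R$. In particular $f$ has nearly Gaussian sections. No differentiability, curvature or symmetry is assumed.

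For $R\geq\sqrt{k}$ the bound on $\log n$ is optimal up to a universal constant. The tail condition cannot be replaced by positivity of $f$. As an application, every non-degenerate random vector $X$ of sufficiently high dimension with $\E\exp(|X|^p)<\infty$ for some $p>1$ has an exponential tilt with a nearly Gaussian marginal.
\end{abstract}

\section{Introduction}

We first describe the problem and its answer informally, leaving the precise statements to Section \ref{main results}. For $k\geq 2$ write the points of $\R^k$ as $x=(x_1,x')$, and set
\begin{equation*}
\lambda(x)=x_1+\pi|x'|^2,\hspace{0.65in}\Lambda_k(x)=\exp(-\lambda(x)).
\end{equation*}
Fresen \cite{Fr} showed that many rapidly decaying functions on $\R^n$ look like $\Lambda_n$ near a remote point, after a linear change of variables and multiplication by a constant. On the half-space $\{x_1\geq 0\}$, the same function is the density of the Gauss-exponential limit law of Balkema and Embrechts \cite{BE}. The sufficient conditions in these works start from smooth level sets with non-vanishing curvature, and $\Lambda_n$ emerges from a second order expansion. We ask whether the shape still has to occur when there is no expansion to start from.

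Let $\phi:\R^k\rightarrow(0,\infty)$ with $\phi(0)=1$. We say that $f:\R^n\rightarrow[0,\infty)$ contains an \emph{$(R,\varepsilon)$-copy of $\phi$ at $y\in\R^n$} if $f(y)>0$ and there is an injective linear map $T:\R^k\rightarrow\R^n$ such that
\begin{equation*}
e^{-\varepsilon}\phi(x)\leq\frac{f(y+Tx)}{f(y)}\leq e^{\varepsilon}\phi(x)\qquad\text{whenever }|x|\leq R.
\end{equation*}
The case $k=n$ is the approximation studied in \cite{Fr}. For a general log-concave $f$ that is too much to ask, since $\log f$ may have only finitely many linear pieces. We show that for smaller $k$ the phenomenon is universal, subject to one weak condition on the tails. Once $n$ is large in terms of $k$, $R$ and $\varepsilon$ alone, every continuous log-concave density on $\R^n$ with soft tails (defined in (\ref{soft}) below) contains $(R,\varepsilon)$-copies of $\Lambda_k$ at points where it is arbitrarily small. Setting $x_1=0$ gives copies of a Gaussian.

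\begin{example}
Let $f(x)=\exp(-\Vert x\Vert_\infty)$ on $\R^n$, so that the Hessian of $\log f$ vanishes wherever it exists. Suppose that $a_1=0,a_2,\ldots,a_n$ form a $\delta$-net of the ball of radius $R>\delta$ in $\R^{k-1}$, and put
\begin{equation*}
y_i=t-\pi|a_i|^2,\hspace{0.65in}(Tx)_i=x_1+2\pi\langle a_i,x'\rangle .
\end{equation*}
For $t$ large and $|x|\leq R$, all coordinates of $y+Tx$ are positive, and
\begin{equation*}
\frac{f(y+Tx)}{f(y)}=\Lambda_k(x)\exp\left(\pi\min_i|x'-a_i|^2\right).
\end{equation*}
This is an $(R,\pi\delta^2)$-copy of $\Lambda_k$. Its curvature is assembled from many flat pieces near a vertex of a level set.
\end{example}

\subsection{Interpretation: a Dvoretzky theorem for functions}

By Dvoretzky's theorem \cite{Dv}, a convex body of high dimension has nearly ellipsoidal sections. Milman \cite{Mi} found the optimal dependence on the dimension, and Klartag and Moshe \cite{KM} recently proved that the dependence on the accuracy is polynomial. For log-concave functions the established counterpart concerns marginals. These are nearly Gaussian by Klartag's central limit theorem \cite{KlCLT}, and even pointwise so by the work of Eldan and Klartag \cite{EK}. Our result is a counterpart for sections, where nothing is integrated out. We know of no earlier theorem that produces Gaussian sections in this generality.

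Two things stand in the way of deducing it from Dvoretzky's theorem. First, making several level sets round at once gives a function that is roughly radial, and a radial function need not be Gaussian. For instance, every non-trivial section of $\max\{1-|x|^2,0\}$ is of that same form, up to a constant factor and a change of coordinates. Second, the error is of the wrong kind. If $f(x)=\exp(-\Vert x\Vert)$ and the norm is $(1+\delta)$-Euclidean on a subspace, then at height $e^{-t}$ this determines $f$ only up to a factor $e^{\delta t}$. In our setting $n$ is fixed, so $\delta$ cannot in general be reduced, while $t\rightarrow\infty$.

\subsection{Interpretation: rare linear constraints}

A normalized section of a density is a conditional density given a number of linear statistics. Throughout, $C$ denotes a positive universal constant, not always the same one.

\begin{theorem}[conditioning]
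\label{conditioning}Let $k\geq 2$, $0<\varepsilon\leq 1/2$ and $n\geq(k/\varepsilon)^{Ck}$. Let $f$ be a continuous log-concave density on $\R^n$ with soft tails. Then there are points $y$ with $f(y)>0$ arbitrarily small, and corresponding injective linear maps $T:\R^k\rightarrow\R^n$, with the following property. On each of the sets $[0,\infty)\times\R^{k-1}$ and $\{0\}\times\R^{k-1}$, the probability density proportional to $f(y+Tx)$ is within total variation distance $\varepsilon$ of the probability density $\Lambda_k$.
\end{theorem}

Thus a random vector with density $f$ can be conditioned on $n-k$ linear equations and one linear inequality so that what remains is close to an exponential variable together with $k-1$ independent normal variables.

\subsection{Interpretation: a central limit theorem by tilting}

The reciprocal of a Laplace transform is always log-concave. Our result therefore also applies to distributions that have no convexity or independence properties, and possibly no density. For a random vector $X$ with law $\nu$, let $X_\xi$ have the tilted law $e^{\langle\xi,x\rangle}\nu(dx)/\E e^{\langle\xi,X\rangle}$.

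\begin{theorem}[tilting]
\label{tilting}Let $k\geq 1$, $R\geq 1$, $0<\varepsilon\leq 1$ and $n\geq(CkR^2/\varepsilon)^{k+4}$. Let $X$ be a random vector in $\R^n$, not supported on an affine hyperplane, with $\E\exp(|X|^p)<\infty$ for some $p>1$. Then there exist $\xi\in\R^n$ and an affine map $A:\R^n\rightarrow\R^k$ such that
\begin{equation*}
\left\vert\log\E e^{\langle x,A(X_\xi)\rangle}-\frac{|x|^2}{2}\right\vert\leq\varepsilon\qquad\text{whenever }|x|\leq R.
\end{equation*}
\end{theorem}

Given one such vector in each dimension $n$, we may keep $k$ and $R$ fixed and let $\varepsilon\rightarrow 0$. The resulting vectors $A(X_\xi)$ converge to the standard normal law on $\R^k$, in distribution and with all moments.

Without the tilt this is false, as a mixture of two centered Gaussians of different scales shows. Klartag \cite{KlRad} proved that a general measure which is not too concentrated on subspaces has nearly radial marginals. For Gaussian marginals some further hypothesis is needed, such as concentration of $|X|$; see \cite{Me}. In one dimension, the limit laws of tilts were classified in \cite{BKR}.

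\subsection{Further discussion}

The proof considers the convex set of all matrices $T$ for which $-\log f(y+Tx)$ stays below a prescribed radial profile. Its volume radius is a concave function of $y$ and of the profile, and the derivative in the profile is a rotation invariant measure. If this measure has enough mass, then for some $T$ the section almost touches the profile along a whole sphere, and $\Lambda_k$ is visible near any point of that sphere. The idea of obtaining round sections by applying the Brunn-Minkowski inequality to a convex set of operators is due to Klartag and Moshe \cite[Section 2]{KM}, who use the unit ball of an operator norm.

The main new step deals with the other case, in which $f$ behaves near $y$ like the indicator function of a convex set. We show that $y$ can then be moved so that the volume radius is halved, while the level rises by an amount that depends on neither $f$ nor $n$. Soft tails prevent this from continuing forever. This step uses the Bourgain-Milman inequality \cite{BM} and the change of variables by the logarithmic Laplace transform from Klartag's work \cite{KlPert}.

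Our copies have dimension smaller than $n$, so the results do not contain the full-dimensional theorems of \cite{Fr}. We determine the order of the best possible $k$ when $R\geq\sqrt{k}$, which is the scale on which the ball carries the Gaussian mass. For fixed $R$ and $\varepsilon$ we do not: there our lower bound has order $\log n/\log\log n$ and our upper bound has order $\log n$.

\section{\label{main results}Main results}

Let $f=e^{-g}$ be a continuous log-concave probability density on $\R^n$, where $g$ may take the value $+\infty$. It is standard that $g$ grows at least linearly. For $t>\min g$ the set $K_t=\{g\leq t\}$ is therefore a convex body, with interior $\{g<t\}$, and $\diam(K_t)=O(t)$ as $t\rightarrow\infty$. Write $B_2^n$ for the Euclidean unit ball and $h_K$ for the support function of $K$, and set
\begin{equation*}
\Delta(t)=\max\left\{r:K_t+rB_2^n\subseteq K_{t+1}\right\}=\min_{|\theta|=1}\left(h_{K_{t+1}}(\theta)-h_{K_t}(\theta)\right).
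\end{equation*}
The function $\Delta$ is positive. It is non-increasing because $t\mapsto h_{K_t}(\theta)$ is concave. We say that $f$ has \emph{soft tails} if
\begin{equation}
\liminf_{t\rightarrow\infty}\frac{1}{t}\log\frac{1}{\Delta(t)}=0.
\label{soft}
\end{equation}

\begin{theorem}[universality]
\label{universality}Let $k\geq 2$, $R\geq 1$, $0<\varepsilon\leq 1$ and
\begin{equation}
n\geq\left(\frac{CkR^2}{\varepsilon}\right)^{k+3}.
\label{dimension}
\end{equation}
Then every continuous log-concave density $f$ on $\R^n$ with soft tails contains $(R,\varepsilon)$-copies of $\Lambda_k$ at points $y$ with $f(y)$ arbitrarily small.
\end{theorem}

Condition (\ref{soft}) follows from a crude bound on the rate of decay. For positive homothetic densities it requires nothing at all.

\begin{proposition}
\label{soft examples}Let $f=e^{-g}$ be a log-concave density that is positive on all of $\R^n$. Then $f$ has soft tails in each of the following cases.

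(a) $g(x)\leq e^{o(|x|)}$ as $|x|\rightarrow\infty$. Moreover, if $g$ grows at most polynomially then so does $1/\Delta$.

(b) $g(x)=\psi(\Vert x\Vert_K)$, where $\psi:[0,\infty)\rightarrow\R$ is convex and strictly increasing, and $\Vert\cdot\Vert_K$ is the gauge of a convex body with $0\in\inter K$.
\end{proposition}

Theorem \ref{universality} is a consequence of the following non-asymptotic statement, which also says where the copies are.

\begin{theorem}[location]
\label{location}Let $k,R,\varepsilon,n$ be as in Theorem \ref{universality}, and let $f=e^{-g}$ be any continuous log-concave density on $\R^n$. Suppose that $t>\min g$ and $L>0$ satisfy
\begin{equation}
L\geq\frac{CkR^4}{\varepsilon}\log\left(k+\frac{\diam(K_{t+L})}{\Delta(t+L)}\right).
\label{shell}
\end{equation}
Then $f$ contains an $(R,\varepsilon)$-copy of $\Lambda_k$ at a point $y$ with $t\leq g(y)\leq t+L$.
\end{theorem}

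For example, if $g$ grows at most polynomially, then for every large $t$ there is a copy with $t\leq g(y)\leq t+O(\log t)$. The remaining results concern, in turn, the bound on the dimension, the tail condition and the shape.

\begin{theorem}[dimension]
\label{lower bound}Let $k\geq 2$ and $R,\varepsilon>0$. If the density $2^{-n}e^{-\Vert x\Vert_\infty}/n!$, which has soft tails, contains an $(R,\varepsilon)$-copy of $\Lambda_k$, then
\begin{equation*}
2n\geq\left(\frac{\pi R^2}{2\varepsilon}\right)^{(k-1)/2}.
\end{equation*}
\end{theorem}

Let $n_0(k,R,\varepsilon)\geq k$ be the least dimension from which on the conclusion of Theorem \ref{universality} holds. Theorems \ref{universality} and \ref{lower bound} show that, up to universal constants,
\begin{equation*}
\log n_0(k,R,\varepsilon)\asymp k\log\frac{R^2}{\varepsilon}\qquad\text{for all }k\geq 2,\ R\geq\sqrt{k},\ 0<\varepsilon\leq 1.
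\end{equation*}
In particular, for $R=\sqrt{k}$ and fixed $\varepsilon$, the largest dimension of a copy that can be guaranteed has order $\log n/\log\log n$.

\begin{theorem}[positivity is not enough]
\label{counterexample}For every $n$ there is a log-concave density, positive on all of $\R^n$, that contains no $(7,1)$-copy of the one-dimensional Gaussian $e^{-\pi x^2}$, and hence no $(7,1)$-copy of $\Lambda_2$.
\end{theorem}

\begin{theorem}[the unavoidable shapes]
\label{shapes}Let $k\geq 1$ and $\phi:\R^k\rightarrow(0,\infty)$ with $\phi(0)=1$. The following are equivalent.

(a) For all $R,\varepsilon>0$ there is an $n$ such that every continuous log-concave density on $\R^n$ with soft tails contains an $(R,\varepsilon)$-copy of $\phi$.

(b) $\phi=\Lambda_{k+1}\circ A$ for some linear map $A:\R^k\rightarrow\R^{k+1}$.
\end{theorem}

\section{Proofs}

We use the Brunn-Minkowski inequality and its standard consequences \cite{Sch}. We also use the Bourgain-Milman inequality \cite{BM}: there is a universal $c>0$ such that every convex body $Q\subset\R^m$ with $0\in\inter Q$ and polar $Q^\circ$ satisfies
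\begin{equation}
m!\,\vol_m(Q)\,\vol_m(Q^\circ)\geq c^m.
\label{BM}
\end{equation}
For a convex body $K$ and $y\in K$, let
\begin{equation*}
M_K(y)=\{v:y+v\in K\text{ and }y-v\in K\}.
\end{equation*}
This is the Macbeath region of $K$ at $y$, translated to the origin. Its volume is $(1_K\ast 1_K)(2y)$, a continuous function of $y$. The point of the first lemma is that its constant is only exponential in the dimension.

\begin{lemma}
\label{macbeath}There is a universal constant $C_1\geq 1$ with the following property. Let $n\geq 2$ and $\alpha>0$. Let $Q\subseteq K\subseteq(1+\alpha)Q$ be convex bodies in $\R^n$ with $0\in\inter Q$, and let $H$ be a closed half-space with $0\in\partial H$. Then there exists $y\in Q$ such that
\begin{equation*}
\vol_n(M_K(y))\leq C_1^n\,\alpha^{(n-1)/2}\sup_{x\in H\cap\inter K}\vol_n(M_K(x)).
\end{equation*}
\end{lemma}

\begin{proof}
Put $m=n-1$, identify $\partial H$ with $\R^m$, and let $P=K\cap\partial H$ and $Q_0=Q\cap\partial H$. Then $Q_0\subseteq P\subseteq(1+\alpha)Q_0$. Choose $y\in Q_0$ to minimize $\vol_m(M_P(y))$, and call the minimum $V$. We claim that
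\begin{equation}
V\leq(4\pi e\alpha/c)^{m/2}\,\vol_m(P).
\label{claim}
\end{equation}
We may assume that $V>0$. For $\xi\in\R^m$ let $Z(\xi)=\int_Pe^{\langle\xi,x\rangle}dx$, and let $p_\xi$ be the probability density $Z(\xi)^{-1}e^{\langle\xi,x\rangle}1_P(x)$. Each $q\in Q_0$ is the center of symmetry of a subset of $P$ of volume at least $V$. By Jensen's inequality, $Z(\xi)\geq Ve^{\langle\xi,q\rangle}$. Maximizing over $q$ gives
\begin{equation*}
\Vert p_\xi\Vert_\infty\leq V^{-1}e^{h_P(\xi)-h_{Q_0}(\xi)}\leq V^{-1}e^{\alpha h_{Q_0}(\xi)}.
\end{equation*}
The entropy of $p_\xi$ is at least $-\log\Vert p_\xi\Vert_\infty$, and at most that of a Gaussian with the same covariance. Hence
\begin{equation*}
\det\mathrm{Cov}(p_\xi)\geq(2\pi e)^{-m}V^2e^{-2\alpha h_{Q_0}(\xi)}.
\end{equation*}
The map $\nabla\log Z$ sends $\xi$ to the mean of $p_\xi$, which lies in $P$. Its derivative $\mathrm{Cov}(p_\xi)$ is positive definite, so the map is injective. By a change of variables,
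\begin{equation*}
\vol_m(P)\geq\int_{\R^m}\det\mathrm{Cov}(p_\xi)\,d\xi\geq(2\pi e)^{-m}V^2(2\alpha)^{-m}\,m!\,\vol_m(Q_0^\circ).
\end{equation*}
Now (\ref{claim}) follows from (\ref{BM}) and $\vol_m(Q_0)\leq\vol_m(P)$.

Let $W=K\cap H$, and let $\beta$ be the largest distance from a point of $W$ to $\partial H$. The symmetric convex set $M_K(y)$ lies within distance $\beta$ of $\partial H$. Its largest section parallel to $\partial H$ is the central one, namely $M_P(y)$. Thus $\vol_n(M_K(y))\leq 2\beta V$. Since $W$ contains a cone of height $\beta$ over $P$, we also have $\beta\,\vol_m(P)\leq n\,\vol_n(W)$. By (\ref{claim}),
\begin{equation*}
\vol_n(M_K(y))\leq 2n(4\pi e\alpha/c)^{(n-1)/2}\,\vol_n(W).
\end{equation*}
Finally, $M_W(x)\subseteq M_K(x)$ for $x\in W$, and
\begin{equation*}
\int_W\vol_n(M_W(x))\,dx=\int_{\R^n}(1_W\ast 1_W)(2x)\,dx=2^{-n}\vol_n(W)^2.
\end{equation*}
So $\vol_n(W)$ is at most $2^n$ times the supremum in the statement.
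\end{proof}

Until the end of the proof of Theorem \ref{location}, fix $k\geq 2$, $R\geq 1$ and $0<\varepsilon\leq 1$, and set
\begin{equation*}
\tau=\frac{1}{6400C_1^2k},\quad\eta=\frac{\varepsilon}{4000},\quad\gamma=\frac{\eta}{R^2},\quad s=\frac{R^4}{\eta},\quad\delta=\tau\gamma,\quad D=\frac{s}{\tau}.
\end{equation*}
Note that $\gamma\leq 1/4000$, $s\geq 4000$, $R^2/s=\gamma$ and $s\gamma^2=\eta$. Our radial profile is
\begin{equation*}
\rho(x)=s\left(1+\log\frac{1}{1-|x|}\right),\hspace{0.65in}x\in\Omega=(1-\tau)B_2^k.
\end{equation*}
It satisfies $s\leq\rho\leq D$ on $\Omega$, and $\rho(x)\leq 2s$ when $|x|\leq 1/2$. The next lemma says that a convex function which nearly touches $\rho$ from below along a sphere contains the shape we want.

\begin{lemma}
\label{contact}Let $G:\Omega\rightarrow\R$ be convex, with $G(0)\leq 0$ and $G\leq\rho$. Let $0\leq u\leq 1-2\tau$. Suppose that every point of $uS^{k-1}$ is within distance $3\delta$ of a point $q\in\Omega$ with $G(q)>\rho(q)-\eta$. Then $0\leq G(ue_1)\leq D$, and there exists $S\in GL(k)$ such that for all $|x|\leq R$ we have $ue_1+Sx\in\Omega$ and
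\begin{equation*}
\left\vert G(ue_1+Sx)-G(ue_1)-\lambda(x)\right\vert\leq\varepsilon.
\end{equation*}
\end{lemma}

\begin{proof}
By convexity, $G(x)\leq 4s|x|$ for $|x|\leq 1/2$. In particular $G(x)\leq s/2\leq\rho(x)-\eta$ for $|x|\leq 1/8$. The hypothesis therefore forces $u\geq 1/8-3\delta\geq 1/10$. Put $a=1-u$, so that $2\tau\leq a\leq 1$.

Let $p\in\R^k$ satisfy $\big||p|-u\big|\leq 6a\gamma$. Choose $q$ as in the hypothesis, within distance $3\delta\leq 2a\gamma$ of $up/|p|$. Then $|p-q|\leq 8a\gamma$, and the segment $[p,2q-p]$ stays within $10a\gamma$ of $uS^{k-1}$. This segment thus lies in $\{1/20\leq|x|\leq 1-a/2\}\subseteq\Omega$. On that set the eigenvalues of the Hessian of $\rho$, namely
\begin{equation*}
\frac{s}{(1-|x|)^2}\qquad\text{and}\qquad\frac{s}{|x|(1-|x|)},
\end{equation*}
are at most $40s/a^2$. Consequently
\begin{equation*}
\rho(p)+\rho(2q-p)-2\rho(q)\leq 40sa^{-2}(8a\gamma)^2=2560\eta.
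\end{equation*}
By convexity, $G(p)\geq 2G(q)-G(2q-p)\geq 2\rho(q)-2\eta-\rho(2q-p)$. We conclude that
\begin{equation}
\rho(p)-2562\eta\leq G(p)\leq\rho(p)\qquad\text{whenever }\big||p|-u\big|\leq 6a\gamma.
\label{sandwich}
\end{equation}
Taking $p=ue_1$ gives $0\leq G(ue_1)\leq D$.

Define
\begin{equation*}
Sx=\left(\frac{a}{s}x_1,\sqrt{\frac{2\pi ua}{s}}\,x'\right).
\end{equation*}
Let $|x|\leq R$, and write $p=ue_1+Sx$ and $\lambda=\lambda(x)$. Both $|x_1|/s$ and $|\lambda|/s$ are at most $5R^2/s=5\gamma$. Hence
\begin{equation*}
\left\vert|p|^2-\left(u+\frac{a\lambda}{s}\right)^2\right\vert=\frac{a^2|x_1^2-\lambda^2|}{s^2}\leq 25a^2\gamma^2.
\end{equation*}
Since $u+a\lambda/s\geq 1/20$, the number $w=(|p|-u)/a$ satisfies $|w-\lambda/s|\leq 500\gamma^2$. In particular $|w|\leq 6\gamma$, so $p\in\Omega$ and (\ref{sandwich}) applies to $p$. Also $\rho(p)-\rho(ue_1)=-s\log(1-w)$, which gives
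\begin{equation*}
\left\vert\rho(p)-\rho(ue_1)-\lambda\right\vert\leq sw^2+500s\gamma^2\leq 536\eta.
\end{equation*}
Combining this with (\ref{sandwich}) at $p$ and at $ue_1$, the total error is at most $(2562+536)\eta\leq\varepsilon$.
\end{proof}

Now let $f=e^{-g}$ be a continuous log-concave density on $\R^n$. Consider the open convex subset
\begin{equation*}
\mathcal{U}=\left\{(y,r):g(y)<\min_\Omega r\right\}
\end{equation*}
of the Banach space $\R^n\times C(\Omega)$. For $(y,r)\in\mathcal{U}$ define
\begin{eqnarray*}
\mathcal{A}(y,r)&=&\left\{T\in\R^{n\times k}:g(y+Tx)\leq r(x)\text{ for all }x\in\Omega\right\},\\
\Psi(y,r)&=&\vol_{nk}\left(\mathcal{A}(y,r)\right)^{1/(nk)}.
\end{eqnarray*}
The set $\mathcal{A}(y,r)$ is compact and convex and contains a neighbourhood of $0$, so $0<\Psi<\infty$. For $0\leq\sigma\leq 1$, convexity of $g$ gives
\begin{equation*}
\sigma\mathcal{A}(y,r)+(1-\sigma)\mathcal{A}(y',r')\subseteq\mathcal{A}\left(\sigma y+(1-\sigma)y',\sigma r+(1-\sigma)r'\right).
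\end{equation*}
By the Brunn-Minkowski inequality, $\Psi$ is concave on $\mathcal{U}$. For $z>\min g$ and $y\in K_z$ we write
\begin{equation*}
\omega(y,z)=\Psi(y,z+\rho).
\end{equation*}

We need two comparisons with Macbeath regions. If $T\in\mathcal{A}(y,z+\rho)$, then $y\pm Te_i/2\in K_{z+2s}$ for every $i$. So each column of $T$ lies in $2M_{K_{z+2s}}(y)$, and
\begin{equation}
\omega(y,z)\leq 2\,\vol_n\left(M_{K_{z+2s}}(y)\right)^{1/n}.
\label{upper}
\end{equation}
Conversely, if $M$ is symmetric and convex and each column of $T$ lies in $k^{-1/2}M$, then $TB_2^k\subseteq M$. For a constant function $t>g(y)$ this gives
\begin{equation}
\Psi(y,t)\geq k^{-1/2}\,\vol_n\left(M_{K_t}(y)\right)^{1/n}.
\label{lower}
\end{equation}

\begin{lemma}
\label{step}Assume that $n\geq(3/\delta)^{k+3}$. Let $z>\min g$ and $y\in K_z$. Then at least one of the following holds.

(i) $f$ contains an $(R,\varepsilon)$-copy of $\Lambda_k$ at a point $y^\ast$ with $z\leq g(y^\ast)\leq z+D$.

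(ii) There exists $y^+\in K_{z+D}$ with $\omega(y^+,z+D)\leq\omega(y,z)/2$.
\end{lemma}

\begin{proof}
Put $r_0=z+\rho$ and $\omega_0=\omega(y,z)=\Psi(y,r_0)$. A finite concave function that is bounded below on an open convex subset of a Banach space is continuous, and has a continuous supporting affine function at each point. By the Riesz representation theorem, there are therefore $\xi\in\R^n$ and a finite signed Borel measure $\mu$ on $\Omega$ such that for all $(y',r)\in\mathcal{U}$,
\begin{equation}
\Psi(y',r)\leq\omega_0\left(1+\langle\xi,y'-y\rangle+\int_\Omega(r-r_0)\,d\mu\right).
\label{support}
\end{equation}
The measure $\mu$ is non-negative because $\Psi$ is non-decreasing in $r$. For $U\in O(k)$ we have $\mathcal{A}(y',r\circ U)=\mathcal{A}(y',r)U$, so $\Psi(y',r\circ U)=\Psi(y',r)$. Also $r_0\circ U=r_0$. Applying (\ref{support}) to $r\circ U$ and averaging over $U$, we may assume that $\mu$ is $O(k)$-invariant.

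For $0<\sigma<1$ we have $\sigma\mathcal{A}(y,r_0)\subseteq\mathcal{A}(y,r_0(\sigma\,\cdot))$. So (\ref{support}) gives $\sigma\leq 1+\int(\rho(\sigma x)-\rho(x))\,d\mu(x)$. Rearranging, dividing by $1-\sigma$ and letting $\sigma\rightarrow 1$, we obtain
\begin{equation}
\int_\Omega\frac{s|x|}{1-|x|}\,d\mu(x)\leq 1.
\label{moment}
\end{equation}

\medskip\noindent\emph{Case 1: $\mu(\Omega)\geq 8\tau/s$.} We prove (i). The integrand in (\ref{moment}) is at least $s/(4\tau)$ when $|x|>1-2\tau$. Hence $\mu((1-2\tau)B_2^k)\geq 4\tau/s$. Every subset of $B_2^k$ contains a $\delta$-net of itself with at most $(3/\delta)^k$ points. So some closed ball of radius $\delta$, whose center has norm $u\leq 1-2\tau$, has $\mu$-measure at least
\begin{equation*}
b=\frac{4\tau}{s}\left(\frac{\delta}{3}\right)^k.
\end{equation*}
By invariance, the same holds for every such ball centered on $uS^{k-1}$. Note that $\eta b=4\tau\gamma^2(\delta/3)^k\geq(\delta/3)^{k+2}$, so $n\eta b\geq 3/\delta$.

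Let $\mathcal{N}\subseteq uS^{k-1}$ be a $\delta$-net with at most $(3/\delta)^k$ points. For $v\in\mathcal{N}$ choose a continuous $\chi_v:\Omega\rightarrow[0,1]$ that equals $1$ where $|x-v|\leq\delta$ and vanishes where $|x-v|\geq 2\delta$. Since $\eta<s$, we have $(y,r_0-\eta\chi_v)\in\mathcal{U}$. By (\ref{support}), $\Psi(y,r_0-\eta\chi_v)\leq\omega_0e^{-\eta b}$. Therefore
\begin{equation*}
\sum_{v\in\mathcal{N}}\frac{\vol_{nk}(\mathcal{A}(y,r_0-\eta\chi_v))}{\vol_{nk}(\mathcal{A}(y,r_0))}\leq\left(\frac{3}{\delta}\right)^ke^{-nk\eta b}\leq\left(\frac{3}{\delta}e^{-3/\delta}\right)^k<1.
\end{equation*}
Almost every $n\times k$ matrix is injective. So there is an injective $T\in\mathcal{A}(y,r_0)$ that belongs to none of the sets $\mathcal{A}(y,r_0-\eta\chi_v)$.

The function $G(x)=g(y+Tx)-z$ is convex on $\Omega$, with $G(0)\leq 0$ and $G\leq\rho$. For each $v\in\mathcal{N}$ there is a point $q\in\Omega$ with $G(q)>\rho(q)-\eta\chi_v(q)$. Necessarily $\chi_v(q)>0$, so $|q-v|\leq 2\delta$. Lemma \ref{contact} now applies. It gives (i), with the point $y^\ast=y+uTe_1$ and the linear map $TS$.

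\medskip\noindent\emph{Case 2: $\mu(\Omega)<8\tau/s$.} We prove (ii). Let $Q=K_{z+D}$ and $K=K_{z+D+2s}$. Then $y\in\inter Q$. Since $g$ is convex, $g(y)\leq z$ and $(D+2s)/D=1+2\tau$, we have
\begin{equation*}
Q-y\subseteq K-y\subseteq(1+2\tau)(Q-y).
\end{equation*}
Choose a closed half-space $H$ with $y\in\partial H$ such that $\langle\xi,y'-y\rangle\leq 0$ for all $y'\in H$. The constant function $r=z+D+2s$ satisfies
\begin{equation*}
\int_\Omega(r-r_0)\,d\mu\leq(D+s)\frac{8\tau}{s}\leq 9.
\end{equation*}
By (\ref{lower}) and (\ref{support}), for all $y'\in H\cap\inter K$,
\begin{equation*}
\vol_n(M_K(y'))^{1/n}\leq\sqrt{k}\,\Psi(y',r)\leq 10\sqrt{k}\,\omega_0.
\end{equation*}
Apply Lemma \ref{macbeath} with $\alpha=2\tau$ and with $y$ as the origin. Together with (\ref{upper}), it yields a point $y^+\in Q$ such that
\begin{equation*}
\omega(y^+,z+D)\leq 2\,\vol_n(M_K(y^+))^{1/n}\leq 20C_1\sqrt{k}\,(2\tau)^{(n-1)/(2n)}\omega_0.
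\end{equation*}
Since $n\geq 1/\tau$, we have $(2\tau)^{-1/(2n)}\leq n^{1/(2n)}\leq\sqrt{2}$. The right side is thus at most $40C_1\sqrt{k\tau}\,\omega_0=\omega_0/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{location}]
Write $\kappa=\diam(K_{t+L})/\Delta(t+L)$. The numbers $3/\delta$ and $D$ are universal multiples of $kR^2/\varepsilon$ and $kR^4/\varepsilon$ respectively. For a suitable $C$, therefore, (\ref{dimension}) gives $n\geq(3/\delta)^{k+3}$, and (\ref{shell}) gives $L\geq 5D\log(k+\kappa)$. In particular $L\geq D\geq 2s$.

Suppose that there is no copy at a point with $t\leq g\leq t+L$. Let $J=\lfloor L/D\rfloor$ and take any $y_0\in K_t$. Apply Lemma \ref{step} successively at the levels $z=t+jD$, $0\leq j<J$. Alternative (ii) holds each time, and we arrive at a point $y_J\in K_{t+JD}$ with
\begin{equation*}
\omega(y_J,t+JD)\leq 2^{-J}\omega(y_0,t).
\end{equation*}
Put $v_n=\vol_n(B_2^n)^{1/n}$. By (\ref{upper}), $\omega(y_0,t)\leq 2\,\diam(K_{t+L})v_n$. On the other hand, the Macbeath region of $K_{t+JD+1}$ at $y_J$ contains a ball of radius $\Delta(t+JD)\geq\Delta(t+L)$. Since $\rho\geq 1$, (\ref{lower}) gives
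\begin{equation*}
\omega(y_J,t+JD)\geq\Psi(y_J,t+JD+1)\geq k^{-1/2}\Delta(t+L)v_n.
\end{equation*}
Hence $2^J\leq 2\sqrt{k}\,\kappa\leq(k+\kappa)^2$. It follows that
\begin{equation*}
L/D<J+1\leq 3\log_2(k+\kappa)<5\log(k+\kappa),
\end{equation*}
which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{universality}]
By (\ref{soft}) and the bound $\diam(K_u)=O(u)$, there is a sequence $u_j\rightarrow\infty$ such that $\log(k+\diam(K_{u_j})/\Delta(u_j))=o(u_j)$. For large $j$, condition (\ref{shell}) holds with $t=L=u_j/2$. Theorem \ref{location} then gives a copy at a point $y$ with $f(y)\leq e^{-u_j/2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{soft examples}]
(a) For large $t$, let $m(t)\geq t\geq 1$ be the maximum of $g$ on $K_t+B_2^n$. If $x\in K_t$ and $|v|\leq 1$, convexity gives $g(x+v/m(t))\leq t+1$. Thus $1/\Delta(t)\leq m(t)$. Both claims follow, because $K_t+B_2^n$ lies in a ball of radius $O(t)$ about the origin.

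(b) Here $K_t=\psi^{-1}(t)K$, so $\Delta(t)$ is a constant multiple of $\psi^{-1}(t+1)-\psi^{-1}(t)$. Since $\psi^{-1}$ is unbounded, the series $\sum_j\Delta(j)$ diverges. This rules out exponential decay.
\end{proof}

\begin{proof}[Proof of Theorem \ref{conditioning}]
Let $R=4k\log(8\sqrt{k})+4\log(2/\varepsilon)$. The bound on $n$ allows us to take an $(R,\varepsilon/4)$-copy from Theorem \ref{universality}. Put $G(x)=g(y+Tx)-g(y)$. On $\{x_1\geq 0\}$ we have $\lambda(x)\geq|x|-1$. So both $\lambda$ and $G$ are at least $R/2$ where $|x|=R$ and $x_1\geq 0$. Both functions are convex and vanish at $0$, so both are at least $|x|/2$ where $|x|\geq R$ and $x_1\geq 0$. Now
\begin{equation*}
\int_{|x|\geq R}e^{-|x|/2}dx\leq e^{-R/4}\int_{\R^k}e^{-\Vert x\Vert_1/(4\sqrt{k})}dx=e^{-R/4}(8\sqrt{k})^k=\frac{\varepsilon}{2}.
\end{equation*}
Therefore
\begin{equation*}
\int_{x_1\geq 0}\left\vert e^{-G}-\Lambda_k\right\vert\leq\left(e^{\varepsilon/4}-1\right)+\frac{\varepsilon}{2}\leq\varepsilon.
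\end{equation*}
Normalizing $e^{-G}$ at most doubles this $L^1$ distance, and the total variation distance is half the $L^1$ distance. The same computation works on $\{x_1=0\}$, with $(8\sqrt{k})^{k-1}$ in place of $(8\sqrt{k})^k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tilting}]
After a translation we may assume that $\E X=0$. Let $g(\xi)=\log\E e^{\langle\xi,X\rangle}$. This function is convex. It is finite and grows at most polynomially, because $\langle\xi,X\rangle\leq|X|^p+|\xi|^{p/(p-1)}$. For every $\theta\neq 0$ we have $\mathbb{P}\{\langle\theta,X\rangle>0\}>0$, so $g$ tends to infinity along every ray from $0$. By convexity it grows at least linearly. A multiple of $e^{-g}$ is therefore a log-concave density, and it has soft tails by Proposition \ref{soft examples}.

Take a copy of $\Lambda_{k+1}$ from Theorem \ref{universality} and set its first coordinate to zero. This gives $\xi\in\R^n$ and a linear map $T:\R^k\rightarrow\R^n$ such that
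\begin{equation*}
\left\vert g(\xi+Tx)-g(\xi)-\pi|x|^2\right\vert\leq\varepsilon\qquad\text{whenever }|x|\leq R.
\end{equation*}
Since $g(\xi+Tx)-g(\xi)=\log\E e^{\langle x,T^{\top}X_\xi\rangle}$, we may take $A=(2\pi)^{-1/2}T^{\top}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower bound}]
Restrict the copy to $\{x_1=0\}$. We obtain a maximum $G$ of $2n$ affine functions with $\big|G(x)-\pi|x|^2\big|\leq\varepsilon$ on $RB_2^{k-1}$. This ball is covered by $2n$ convex sets, on each of which $G$ is affine. If $p$ and $q$ lie in one of them, then comparing values at $p$, $q$ and their midpoint gives $\pi|p-q|^2/4\leq 2\varepsilon$. By the isodiametric inequality, each set has at most the volume of a ball of radius $\sqrt{2\varepsilon/\pi}$. The result follows by comparing volumes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{counterexample}]
The level sets will be boxes whose sides take turns to grow. For $j\geq 0$ let $i(j)\in\{1,\ldots,n\}$ be congruent to $j$ modulo $n$. We define intervals $I_j=[t_j,t_{j+1}]$ and continuous functions $\beta_1,\ldots,\beta_n$ on $[0,\infty)$ recursively. Start with $t_0=0$ and $\beta_i(0)=0$, and set
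\begin{equation*}
t_{j+1}=t_j+200+\exp\left(\beta_{i(j)}(t_j)\right).
\end{equation*}
On $I_j$, let $\beta_{i(j)}$ be constant and let every other $\beta_i$ have slope $1$. The functions $a_i(t)=\int_0^te^{-\beta_i(u)}du$ are strictly increasing and concave, with $a_i(t)\leq t$. They are unbounded, since $a_{i(j)}$ increases by at least $1$ on $I_j$. Thus
\begin{equation*}
g(x)=\max_{1\leq i\leq n}a_i^{-1}(|x_i|)
\end{equation*}
is finite and convex, and $g(x)\geq\Vert x\Vert_\infty$. Let $f$ be the density proportional to $e^{-g}$. By construction $a_{i(j)}$ is affine on $I_j$, whereas
\begin{equation}
a_i(t')-a_i(t)<a_i'(t)\qquad\text{for }i\neq i(j)\text{ and }t\leq t'\text{ in }I_j.
\label{wall}
\end{equation}

Suppose that $G(x)=g(y+xv)$ satisfies $|G(x)-G(0)-\pi x^2|\leq 1$ for $x\in[-7,7]$. For $x\in[1,7]$ we have $G(x)-G(x-1)\geq\pi-2>1$. So the convex function $G$ is positive and increasing on $[1,7]$. Since $G(7)-G(1)<200$, there is $u\in\{1,4\}$ such that $G$ maps $[u,u+3]$ into a single interval $I_j$.

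Fix $x\in[u,u+2]$, and let $i$ be an index at which the maximum defining $G(x)$ is attained. For one choice of sign, the affine function $\ell(w)=\pm(y_i+wv_i)$ satisfies $\ell\leq a_i\circ G$, with equality at $x$. By concavity of $a_i$,
\begin{eqnarray*}
a_i'(G(x))&<&a_i(G(x))-a_i(G(x-1))\ \leq\ \ell(x)-\ell(x-1)\\
&=&\ell(x+1)-\ell(x)\ \leq\ a_i(G(x+1))-a_i(G(x)).
\end{eqnarray*}
In view of (\ref{wall}), this forces $i=i(j)$. So for this one index, $a_i(G(x))=|y_i+xv_i|>0$ throughout $[u,u+2]$. It follows that $G$ is affine on $[u,u+2]$. This is impossible, because $G(u)-2G(u+1)+G(u+2)\geq 2\pi-4>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{shapes}]
Assume (a), and apply it to Gaussian densities. Then $-\log\phi$ is a locally uniform limit of convex polynomials of degree at most two, so it is such a polynomial itself. As it vanishes at $0$, it equals $\langle v,x\rangle+\pi|Sx|^2$ for some $v\in\R^k$ and some $k\times k$ matrix $S$. This is (b), with $Ax=(\langle v,x\rangle,Sx)$.

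Assume (b), and let $R>0$ and (without loss of generality) $0<\varepsilon\leq 1$. Choose an injective $A'$ so close to $A$ that $|\lambda(A'x)-\lambda(Ax)|\leq\varepsilon/2$ for $|x|\leq R$. Put $R'=\max\{1,\Vert A'\Vert R\}$. For large $n$, Theorem \ref{universality} provides an $(R',\varepsilon/2)$-copy of $\Lambda_{k+1}$. Composing its linear map with $A'$ gives an $(R,\varepsilon)$-copy of $\phi$.
\end{proof}

\end{document}
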